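# A Short Convergence Proof for the Non-Convex Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Do and Artières (2009) train large margin hidden Markov models with a cutting plane method for non-convex regularized risks. They bound its number of iterations by $T_0+8G^2/(\lambda\epsilon)-2$, using Lagrangian duality, a line search, two convergence phases and a differential equation. We derive this bound from a single primal inequality, which holds because the difference of two consecutive approximations is nonnegative and Lipschitz. The inequality shows that the reciprocal of the gap grows by at least $\lambda/(8G^2)$ per iteration. We obtain the original bound verbatim whenever its value is at least 3. Below 3 the printed bound can fail, and we prove it with the necessary correction.

## 1. Introduction

Large margin training of a hidden Markov model is a non-convex problem when the state sequences are only partly observed. For convex risks, the bundle method of Teo et al. (2007) reaches a gap $\epsilon$ in $O(1/(\lambda\epsilon))$ iterations, where $\lambda$ is the regularization weight. Do and Artières (2009) adapted the method to non-convex risks by correcting any cutting plane that overestimates the risk at the best known point. Their Theorem 3.1 states that the rate survives this correction.

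Two kinds of proof are known for such rates. Dual proofs give the constant $8G^2$, but must construct the dual program and analyze a step in it. Primal proofs, developed for proximal bundle methods, are shorter. However, they use planes tangent to a Lipschitz function, and the shortest of them lose a logarithm or a constant factor.

Here we give a primal proof that needs neither tangency nor any further assumption on the risk, and that loses nothing in the bound. The contributions are:

- A proof of the convergence theorem with no dual problem, no step size or averaging weights, no bound on the iterates and no division into phases.
- Examples showing that the small correction we make to the statement is unavoidable.

Section 2 fixes the notation and reviews earlier proofs. Section 3 describes the algorithm and proves the theorem. Section 4 gives the examples.

## 2. Large Margin Learning and Bundle Methods

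### 2.1. Regularized Risk and its Approximation

The training problem is to minimize

$$f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+R(\mathbf w)$$

over a Euclidean space, where $\lambda>0$ and the risk $R$ need not be convex. At iteration $t$, a bundle method visits a point $\mathbf w_t$, builds an affine function $c_t$ with gradient $a_t$, and sets

$$g_t(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\max_{j\le t}c_j(\mathbf w),\qquad \mathbf w_{t+1}=\operatorname*{argmin}_{\mathbf w} g_t(\mathbf w),\qquad v_t=g_t(\mathbf w_{t+1}).\tag{1}$$

Let $\mathbf w_t^*$ minimize $f$ among $\mathbf w_1,\dots,\mathbf w_t$. We write

$$gap_t=f(\mathbf w_t^*)-v_t,\qquad r_t=\|\mathbf w_{t+1}-\mathbf w_t\|.$$

As in (Do & Artières, 2009), $G>0$ denotes an upper bound on the norms $\|a_t\|$.

### 2.2. Bounding the number of iterations

Teo et al. (2007; 2010) and Do and Artières (2009) maximize the dual of (1) along a segment. This gives a recurrence with two regimes, which are solved separately. The dual step can also be viewed as a Frank–Wolfe step (Lacoste-Julien et al., 2013; Bach, 2015), which moves the work to the convergence theorem for that method. Díaz and Grimmer (2023) obtain a related recurrence by solving a two-plane subproblem in closed form.

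The closest work is the primal analysis of Liang and Monteiro (2021), in the form given by Liang and Chen (2024, Lemmas 3.1 and 3.2). For a convex Lipschitz risk, and a gap that also takes $f(\mathbf w_{t+1})$ into account, they prove

$$gap_t+\frac\lambda2r_t^2\le gap_{t-1},\qquad gap_t\le 2Gr_t.\tag{2}$$

Liang and Chen deduce the rate with an extra logarithmic factor. Liao and Zheng (2026) remove that factor by further analysis of the same type of implicit recurrence. Liang (2024, Proposition 2.3) instead sums inequalities with weights $t(t+1)/2$ and obtains the constant $16G^2$. These arguments rest on the estimate $R(\mathbf w_{t+1})-c_t(\mathbf w_{t+1})\le 2Gr_t$, which is not available for corrected planes.

We keep the first inequality of (2) and strengthen the second so that **both have the same left-hand side**. The recurrence then becomes explicit and is solved in one line by the classical device of taking reciprocals (see, e.g., Nesterov, 2004). To do this we compare $g_t$ with $g_{t-1}$ rather than with $f$. The Lipschitz continuity of their difference was used by Liang (2024) for another purpose, to bound the distance between their minimizers.

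## 3. Analysis of the Non-Convex Algorithm

### Handling conflicts

The following restates the method of Do and Artières, with their conflict-solving routine written into step 3.

**Algorithm 1.** Given $\mathbf w_1$, $\lambda>0$ and $\epsilon>0$, repeat for $t=1,2,\dots$

1. Obtain $R(\mathbf w_t)$ and a subgradient $a$ of $R$ at $\mathbf w_t$, and update $\mathbf w_t^*$.
2. If $R(\mathbf w_t)+\langle a,\mathbf w_t^*-\mathbf w_t\rangle\le R(\mathbf w_t^*)$, set $c_t(\mathbf w)=R(\mathbf w_t)+\langle a,\mathbf w-\mathbf w_t\rangle$.
3. Otherwise there is a conflict. Set $c_t(\mathbf w)=f(\mathbf w_t^*)-\frac\lambda2\|\mathbf w_t\|^2+\langle a_t,\mathbf w-\mathbf w_t\rangle$, with $a_t=a$ if this gives $c_t(\mathbf w_t^*)\le R(\mathbf w_t^*)$, and $a_t=-\lambda\mathbf w_t^*$ if not.
4. Compute $\mathbf w_{t+1}$ and $v_t$ by (1). If $gap_t\le\epsilon$, return $\mathbf w_t^*$.

The quantity $\frac\lambda2\|\mathbf w_t\|^2+c_t(\mathbf w_t)$ equals $f(\mathbf w_t)$ in step 2 and $f(\mathbf w_t^*)$ in step 3. In both cases,

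$$g_t(\mathbf w_t)\ge f(\mathbf w_t^*).\tag{3}$$

At $t=1$ there is no conflict, and $g_1$ is a quadratic minimized at $-a_1/\lambda$. Hence

$$gap_1=g_1(\mathbf w_1)-v_1=\frac\lambda2\|\mathbf w_1+a_1/\lambda\|^2.\tag{4}$$

### Convergence Analysis

Lemma 3.1 is a textbook property of strongly convex functions, proved for completeness. Lemma 3.2 is the key inequality, and Theorem 3.1 turns it into an iteration count.

**Lemma 3.1.** *At every iteration $t\ge2$, for all $\mathbf w$,*

$$g_{t-1}(\mathbf w)\ge v_{t-1}+\frac\lambda2\|\mathbf w-\mathbf w_t\|^2 .$$

*Proof.* The function $g_{t-1}$ is $\frac\lambda2\|\cdot\|^2$ plus a convex function, so for $0<\theta<1$,

$$0\le \frac{g_{t-1}(\mathbf w_t+\theta(\mathbf w-\mathbf w_t))-v_{t-1}}{\theta}\le g_{t-1}(\mathbf w)-v_{t-1}-(1-\theta)\frac\lambda2\|\mathbf w-\mathbf w_t\|^2 .$$

Let $\theta\to0$. □

**Lemma 3.2.** *At every iteration $t\ge2$,*

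$$gap_t+\frac\lambda2r_t^2\le\min(gap_{t-1},\,2Gr_t).$$

*Proof.* The function $\varphi=g_t-g_{t-1}=\max_{j\le t}c_j-\max_{j<t}c_j$ is nonnegative. It is $2G$-Lipschitz, since each maximum is $G$-Lipschitz. As $v_t=g_{t-1}(\mathbf w_{t+1})+\varphi(\mathbf w_{t+1})$, Lemma 3.1 gives

$$gap_t+\frac\lambda2r_t^2\le\big[f(\mathbf w_t^*)-v_{t-1}\big]-\varphi(\mathbf w_{t+1}).$$

The bracket is at most $gap_{t-1}$ and $\varphi\ge0$, which gives the first bound. By (3) the bracket is also at most $\varphi(\mathbf w_t)$, and $\varphi(\mathbf w_t)-\varphi(\mathbf w_{t+1})\le2Gr_t$ gives the second. □

**Theorem 3.1.** *Algorithm 1 stops, with a gap at most $\epsilon$, at an iteration $T<8G^2/(\lambda\epsilon)+2$. Moreover, let*

$$B=T_0+\frac{8G^2}{\lambda\epsilon}-2,\qquad T_0=2\log_2\frac{\lambda\|\mathbf w_1+a_1/\lambda\|}{G}-2,$$

*with $\log_20=-\infty$. Then $T\le B$ whenever $B\ge3$, and $T\le\max(2,\lceil B\rceil)$ in all cases.*

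*Proof.* We may assume $T>1$, allowing $T=\infty$ for now. Put $C=8G^2/\lambda$. For $t<T$ put $y_t=C/gap_t$, so that $0<y_t<C/\epsilon$.

*The rate.* For $2\le t<T$, let $s=gap_t+\frac\lambda2r_t^2$ and $z=C/s$. Lemma 3.2 says that $z\ge y_{t-1}$ and $\frac\lambda2r_t^2\ge s^2/C$. Thus $0<gap_t\le s-s^2/C=C(z-1)/z^2$. Hence $z>1$ and

$$y_t\ge\frac{z^2}{z-1}>z+1\ge y_{t-1}+1.\tag{5}$$

So $t-1<y_t<C/\epsilon$ for all $t<T$, which proves $T<C/\epsilon+2$.

*The additive term.* By (4), $B=C/\epsilon-\log_2y_1$. Since $(z-3)^2\ge0$, we have $z^2/(z-1)\ge\frac34(z+3)$, so (5) also gives $y_t\ge\frac34(y_{t-1}+3)$. Next, $\log_2y\le(9y-1)/16$ for all $y>0$, because $\log_2y-9y/16$ has maximum $-0.083\ldots$, attained at $y=16/(9\ln2)$. Therefore, for indices below $T$,

$$y_2\ge\frac{3y_1+9}{4}\ge2+\log_2y_1,\qquad y_3\ge\frac{9y_1+63}{16}\ge4+\log_2y_1 .$$

If $T\ge3$, the first inequality and $y_2<C/\epsilon$ give $B>2$. If $T\ge4$, the second inequality and (5) give $C/\epsilon>y_{T-1}\ge T+\log_2y_1$, that is, $T<B$. Both claims follow. □

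The dependence on the starting point can also be dropped. Since $z^2/(z-1)\ge4$, inequality (5) gives $y_t\ge t+2$ for $2\le t<T$. Hence $T\le\max\big(2,\,8G^2/(\lambda\epsilon)-1\big)$.

## 4. Examples

Do and Artières state $T\le B$ without restriction, although the last line of their proof puts $B$ in brackets that may be read as rounding. We show that the qualifications in Theorem 3.1 are needed.

Take $\lambda=G=1$ and $R(w)=|w-\frac12|$ on the real line, with $w_1>\frac12$. The risk is convex, so no conflict occurs. The first plane is $w-\frac12$, giving $w_2=-1$ and $v_1=-1$. The second is $\frac12-w$, giving $g_2=f$, $w_3=\frac12$ and $v_2=\frac18$. Finally $gap_3=0$.

*Table 1. Two runs in which the printed bound $T\le B$ fails.*

| $w_1$ | $\epsilon$ | $gap_1$ | $gap_2$ | $T$ | $B$ |
|---|---|---|---|---|---|
| $2$ | $4.4$ | $9/2$ | $15/8$ | $2$ | $0.988\ldots$ |
| $3/2$ | $1.85$ | $25/8$ | $15/8$ | $3$ | $2.968\ldots$ |

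The first run shows that the maximum with 2 is needed even after rounding up. The second shows that rounding is needed. Decreasing $\epsilon$ in the second run brings $B$ arbitrarily close to 3 from below while $T$ remains 3, so the threshold $B\ge3$ cannot be lowered.

The same risk shows that Lemma 3.2 is tight. For $w_1=\sqrt6-1$ we have $gap_2+\frac12r_2^2=gap_1=2r_2=3$.

## 5. Conclusion

The convergence theorem of Do and Artières follows from the observation that one quantity, $gap_t+\frac\lambda2r_t^2$, is bounded both by the previous gap and by $2Gr_t$. The rate uses nothing about the cutting planes except (3) and the bound on their slopes, which explains why non-convexity does not affect it. As in the original theorem, the conclusion concerns the approximation gap, which for a non-convex risk does not certify global optimality.
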